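# Minimax Analysis for Contrastive Representation Learning with Many Negative Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for contrastive learning with $\ell_\infty$-Lipschitz losses grow logarithmically with the number $k$ of negative examples. Lei, Yang, Ying and Zhou asked whether this dependency can be removed. We determine how far it can be removed by any rule for selecting a representation, even one that knows the distribution of the negatives and pays only for its $n$ similar pairs. The answer is governed by the number $d$ of features. The best rate uniform in $k$ is $n^{-1/(d+1)}$ for Lipschitz losses, $n^{-2/(d+1)}$ for convex losses, and $n^{-2/(d-1)}$ for losses of the hardest negative, whenever these are slower than $n^{-1/2}$. The hinge and logistic losses behave differently. For $d\ge6$ and margin or temperature $\gamma$, they have a threshold at $k=\gamma^{-(d-1)/2}$. A factor $\sqrt{\log k}$ is unavoidable below it, and all logarithms can be removed above it. Our lower bounds already hold for linear features.

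## 1 Introduction

Contrastive representation learning (CRL) fits a feature map $f:\mathcal X\to\mathbb R^d$ by comparing a similar pair $(x,x^+)$ with $k$ negative examples. Its objective is

$$\mathbb E\,\ell\Big(\big\{f(x)^\top(f(x^+)-f(x_i^-))\big\}_{i=1}^k\Big).$$

Since $k$ is large in applications, it matters how $k$ enters the generalization error. Arora et al. [2] gave bounds polynomial in $k$. Lei et al. [13] reduced them to $O(\log(nk)\log n/\sqrt n)$ for $\ell_\infty$-Lipschitz losses, and asked whether the remaining dependency on $k$ can be removed.

This dependency could have two causes. The training sample might contain too few negatives, which is easy to remedy because negatives are just unlabeled points. Alternatively, a larger $k$ might make the objective harder to learn from similar pairs. This leads to the following question.

*If negative examples are free, how does their number affect the number of similar pairs that CRL needs?*

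| Loss | Best rate uniform in $k$ | $\widetilde O(n^{-1/2})$ is possible exactly when |
|---|---|---|
| $\ell_\infty$-Lipschitz | $\Theta(n^{-1/(d+1)})$ for $d\ge2$ | $d=1$ |
| convex and $\ell_\infty$-Lipschitz | $\Theta(n^{-2/(d+1)})$ for $d\ge4$ | $d\le3$ |
| hardest-negative | $\Theta(n^{-2/(d-1)})$ for $d\ge6$ | $d\le5$ |

*Table 1: Minimax rates with free negatives. Constants depend on $d$.*

We make three contributions.

1. We prove the rates in Table 1. For a given $k$ and $d\ge6$, we also show that the Lipschitz and hardest-negative rates are the smaller of $\sqrt{\log k/n}$ and the rate in the table, up to a power of $\log n$. Thus the price of removing $\log k$ is a curse of dimensionality.

2. For the hinge and logistic losses, we locate a threshold at $k=\gamma^{-(d-1)/2}$. As $k$ grows, the minimax error first rises and then returns to $O(n^{-1/2})$.

3. We show that our upper bounds need only a polylogarithmic factor more negatives than the usual $nk$. With exactly $nk$ negatives, no rate uniform in $k$ exists.

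Section 2 discusses related work and Section 3 formulates the problem. Section 4 states the bounds, Section 5 applies them to linear and nonlinear features, and Section 6 concludes. Proofs are in the appendices.

## 2 Related Work

The closest work is Lei et al. [13], which bounds the generalization error by a worst-case Rademacher complexity of the feature class. It gives a lower bound on that complexity, but not on the error. Hieu et al. [11] refined the upper bounds for deep networks.

Two recent papers obtain bounds for log-sum-exp losses that do not deteriorate with $k$. Li et al. [14] prove a bound $\widetilde O(1/k+1/\sqrt n)$ relative to the risk with infinitely many negatives. It counts network parameters, and its first coefficient is exponential in the inverse temperature. Whiteley [19] shows that the generalization error stabilizes in $k$ for classes that are Lipschitz in a parameter. We assume only a Rademacher complexity bound and prove lower bounds as well. Optimal VC-type bounds for embedding a finite set are given in [1, 3], where the error is a zero-one loss and the complexity is the number of items.

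Our proofs borrow several ideas. Modeling unlimited unlabeled data by a known marginal is standard in semi-supervised learning [5]. Assigning one instance to each sign pattern comes from the multiple-instance lower bound of Sabato and Tishby [17]. Perturbing many small caps is the classical way to pack convex sets [6, 7]. Foster and Rakhlin [9] used the entropy bound of [16] for $\ell_\infty$ contraction. Our upper bound for the logistic loss uses a finite-$k$ form of the alignment and uniformity decomposition of Wang and Isola [18].

## 3 Problem Formulation

We use the latent class model of [2]. A class $c$ is drawn at random, and $x,x^+$ are drawn independently from a distribution $\mathcal D_c$ on $\mathcal X$. Let $P$ be the law of this pair and $\mu$ the common law of $x$ and $x^+$. The negatives $x_1^-,\dots,x_k^-$ are i.i.d. from $\mu$, independently of the pair. We write $\mathcal P(\mu)$ for the set of all such $P$ with marginal $\mu$.

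Features take values in the Euclidean unit ball $\mathbb B\subset\mathbb R^d$. Losses are nonnegative functions on $[-2,2]^k$ that are $1$-Lipschitz with respect to $\|\cdot\|_\infty$.

**Definition 3.1 (Unsupervised error).** Let $v_f=\big(f(x)^\top(f(x^+)-f(x_i^-))\big)_{i\in[k]}$. We set $L(f)=\mathbb E\,\ell(v_f)$, and let $\hat L(f)$ be the average of $\ell(v_f)$ over $n$ independent tuples.

**Definition 3.2 (Regular class).** Let $\kappa\ge1$. A countable class $\mathcal F$ of maps $\mathcal X\to\mathbb B$ is *$\kappa$-regular* if, for all $m$ and all $x_1,\dots,x_m$ with repetitions allowed,

$$\mathbb E\sup_{f\in\mathcal F}\sum_{j\in[m]}\sum_{t\in[d]}\xi_{jt}f_t(x_j)\le\kappa\sqrt m,$$

where the $\xi_{jt}$ are independent Rademacher variables.

For such a class, the complexity $\mathfrak C$ of [13] is at most $3\kappa\sqrt{nk}$. The bound of [13] is then $O(\kappa\log(nk)\log n/\sqrt n)$.

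**Definition 3.3 (Minimax excess error).** We define

$$\mathcal E_{n,k}(\ell)=\sup_{\mathcal X,\mathcal F,\mu}\ \inf_{\hat f}\ \sup_{P\in\mathcal P(\mu)}\Big(\mathbb E L(\hat f)-\inf_{f\in\mathcal F}L(f)\Big).$$

Here $\mathcal F$ ranges over $1$-regular classes. The infimum is over randomized rules that know $\mu$, observe $n$ independent pairs from $P$, and output a member of $\mathcal F$. For a family $\mathcal L$ of losses, $\mathcal E_{n,k}(\mathcal L)$ is the supremum over its members with $k$ arguments.

We consider three families, each with an exponent $p$.

- $\mathcal L_{\rm lip}$ contains all losses, and $p=d+1$.
- $\mathcal L_{\rm cvx}$ contains the convex losses, and $p=(d+1)/2$.
- $\mathcal L_{\rm hard}$ contains the hardest-negative losses $\phi(\min_iv_i)$, and $p=(d-1)/2$.

The squared hinge loss $\ell_{\rm sq}(v)=\frac16(1-\min_iv_i)_+^2$ belongs to all three. For $\gamma\in(0,1]$, the hinge and logistic losses are

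$$\ell(v)=(\gamma-\min_iv_i)_+\qquad\text{and}\qquad\ell(v)=\gamma\log\Big(1+\sum_{i\in[k]}e^{-v_i/\gamma}\Big).\tag{3.1}$$

Up to a factor $R^2$, the losses of [13] with features of norm at most $R$ correspond to $\gamma=R^{-2}$.

Throughout, $n\ge16$ and $|\cdot|$ is the Euclidean norm. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$, and on $A$ and $\zeta$ where these appear. The same holds for the meaning of "large".

## 4 Minimax Error Bounds

When $\mu$ is known, the negatives can be integrated out. Define the *profile* of $f$ by

$$\Phi_f(u,s)=\mathbb E\,\ell\big(\{s-u^\top f(x_i^-)\}_{i=1}^k\big),\qquad u\in\mathbb B,\ |s|\le1.$$

Then $L(f)=\mathbb E\,g_f(x,x^+)$, where $g_f(x,x^+)=\Phi_f\big(f(x),f(x)^\top f(x^+)\big)$. The profile has $d+1$ arguments for every $k$, which gives upper bounds uniform in $k$. However, the profile varies with $f$. Our lower bounds show that moving a few rare inputs suffices to produce a very rich family of profiles.

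Each upper bound below is proved by constructing an estimator $\tilde L$ and bounding $\mathbb E\sup_f|\tilde L(f)-L(f)|$. Minimizing $\tilde L$ then gives an excess error of the same order. For $\kappa$-regular classes, the upper bounds hold with an extra factor $\kappa$.

### 4.1 $\ell_\infty$ Lipschitz Losses

We begin with rates uniform in $k$. The next two theorems are proved in Appendices A and B.

**Theorem 4.1 (Minimax rate: uniform in $k$).** *Let $\mathcal L$ be one of the three families, with exponent $p$. If $p>2$, then for all large $n$,*

$$\sup_k\mathcal E_{n,k}(\mathcal L)\asymp n^{-1/p}.$$

*For $\mathcal L_{\rm hard}$, the lower bound holds for the single loss $\ell_{\rm sq}$. If $p\le2$, then $\sup_k\mathcal E_{n,k}(\mathcal L)\lesssim\log n/\sqrt n$.*

*Remark 4.2.* Deleting $k$ from the bound of [13] would give the rate $\log^2n/\sqrt n$. Theorem 4.1 rules this out by a power of $n$, for every selection rule, as soon as $d\ge2$. For $d\ge6$ it does so with the squared hinge loss, which is convex, monotone and self-bounding in the sense of [13]. The losses in the other two lower bounds depend on $n$ and $k$.

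**Theorem 4.3 (Minimax rate: given $k$).** *Let $\mathcal L=\mathcal L_{\rm lip}$ with $d\ge5$, or $\mathcal L=\mathcal L_{\rm hard}$ with $d\ge6$. Fix $A\ge1$. For all large $n$ and all $k$ with $n\le k^A$,*

$$\min\Big\{\sqrt{\frac{\log k}n},\ n^{-1/p}\Big\}\lesssim\mathcal E_{n,k}(\mathcal L)\lesssim\min\Big\{\sqrt{\frac{\log k}n}\,\log^{5/2}n,\ n^{-1/p}\Big\}.$$

*For $\mathcal L_{\rm hard}$, the lower bound again holds for $\ell_{\rm sq}$.*

*Remark 4.4.* Up to the factor $\log^{5/2}n$, nothing improves on the better of two methods: minimizing $\hat L$, or integrating out the negatives. We have not closed this logarithmic gap.

### 4.2 Hinge and Logistic Losses

The losses (3.1) are nearly linear in $f(x)^\top f(x^+)$ unless the positive example scores above almost all negatives. But $f(x^+)$ has the same law as each $f(x_i^-)$, and only $O(\gamma^{-(d-1)/2})$ points of $\mathbb B$ can each be separated from all the others with margin $\gamma$. This suggests the threshold

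$$k_*=\gamma^{-(d-1)/2},$$

which equals $R^{d-1}$ in the normalization of [13]. The next theorem, proved in Appendix C, shows that this exponent is exact.

**Theorem 4.5 (Threshold: hinge and logistic losses).** *Let $d\ge6$ and let $\ell$ be either loss in (3.1). Fix $\zeta\in(0,1)$ and $A\ge1$.*

*(a) If $k$ is large, $k\le k_*^{1-\zeta}$ and $k\le n\le k^A$, then $\mathcal E_{n,k}(\ell)\gtrsim\sqrt{\log k/n}$.*

*(b) For all $n$ and all $k\ge k_*$,*

$$\mathcal E_{n,k}(\ell)\lesssim\frac1{\sqrt n}\Big(1+\sqrt{\frac{k_*}k}\,\log^3(nk)\Big).$$

*In particular, $\mathcal E_{n,k}(\ell)\lesssim n^{-1/2}$ if $k\ge k_*^{1+\zeta}$ and $n\le k^A$.*

*Remark 4.6.* The minimax error is therefore not monotone in $k$. Take $\gamma$ small and $n\asymp k_*^2$. At $k=1$ the error is $O(n^{-1/2})$ by the contraction inequality. At $k\asymp\sqrt{k_*}$ it is $\Omega(\sqrt{\log n/n})$. At $k=n$ it is $O(n^{-1/2})$ again.

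### 4.3 Finitely Many Negatives

The following proposition, proved in Appendix D, quantifies how well $\mu$ must be known.

**Proposition 4.7.** *(a) All the upper bounds above remain true if the learner receives $O(nk\log^4(nk))$ independent draws from $\mu$ in place of $\mu$.*

*(b) Suppose the learner receives only $nk$ such draws. For the hinge loss, any $d\ge1$ and any fixed $n$, the minimax excess error is at least $1/8$ once $k$ is sufficiently large in terms of $n$.*

## 5 Applications

### 5.1 Linear Features

Let $|x|\le B_x$, and consider the maps $x\mapsto Ux$ with $\|U\|_F\le W$ that take values in $\mathbb B$. By [13, Proposition 5.3], our upper bounds apply with $\kappa=\max\{1,\sqrt d\,WB_x\}$.

Conversely, the classes constructed in Appendices B and C consist of such maps, with $B_x=\sqrt2$ and $W=\sqrt{d+1}$. The expected excess error of a minimizer of $\hat L$ is at most $\mathbb E\sup_f(L(f)-\hat L(f))$, and this quantity increases with the class. This gives the following corollary.

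**Corollary 5.1 (Linear representation).** *For $B_x=\sqrt2$ and $W=\sqrt{d+1}$, the lower bounds of Theorems 4.1, 4.3 and 4.5(a) hold for $\mathbb E\sup_f(L(f)-\hat L(f))$, in the worst case over input spaces, distributions and the losses in question.*

### 5.2 Nonlinear Features

Consider ReLU networks $x\mapsto U\sigma(V_D\cdots\sigma(V_1x))$ with values in $\mathbb B$, where $\|U\|_F\le W$ and $\|V_l\|_F\le B_l$. Combining [13, Proposition 5.5] with Theorem 4.5(b) and Proposition 4.7(a) gives an error bound with no logarithm and no dependency on $\gamma$.

**Corollary 5.2 (Nonlinear representation).** *Let $d\ge6$, $k\ge k_*^{1+\zeta}$ and $n\le k^A$. For either loss in (3.1), a learner with $n$ pairs and $O(nk\log^4(nk))$ negatives attains expected excess error*

$$O\Big(\frac{1+\sqrt D\,WB_x\prod_lB_l}{\sqrt n}\Big).$$

## 6 Conclusion

Even when negatives are free, their number affects how many similar pairs CRL needs. We found the best rates uniform in $k$ for three families of losses, and the threshold at which the dependency disappears for the hinge and logistic losses.

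Our constants depend on $d$, and our lower bounds concern learners that output a member of the given class. It remains open to close the logarithmic gap in Theorem 4.3 and to find the rate for the whole convex family at a given $k$.

## A Proof of the Upper Bounds in Theorems 4.1 and 4.3

By *entropy* we mean the logarithm of a covering number, with centers in the class. We write $P_n$ for an empirical mean and use four known facts.

**(F1) Symmetrization and Dudley's integral** (see [10]). Let a bounded class have $L_2(P_n)$ norms at most $\varrho$ and $L_2(P_n)$ entropy $H(\epsilon)$. Then

$$\mathbb E\sup_g|P_ng-\mathbb Eg|\lesssim\mathbb E\inf_{0\le\alpha\le\varrho}\Big\{\alpha+n^{-1/2}\int_\alpha^\varrho\sqrt{1+H(\epsilon)}\,d\epsilon\Big\}.$$

**(F2) Entropy and shattering** [16, Eq. (1.4)]. Let $t,\delta\in(0,1)$. A class bounded by $1$ on $m$ points has sup-norm entropy at scale $t$ at most $Cv\log(2m/t)\log^\delta(2m)$. Here $v$ is its fat-shattering dimension at scale $c\delta t$, and $C,c$ are absolute constants.

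**(F3) Classical entropies** [6, 12]. On a bounded convex subset of $\mathbb R^m$, uniformly bounded and uniformly Lipschitz functions have sup-norm entropy $O(\epsilon^{-m})$. The convex ones have entropy $O(\epsilon^{-m/2})$. Convex subsets of $\mathbb B$ have Hausdorff entropy $O(\epsilon^{-(d-1)/2})$ for $d\ge2$, and logarithmic entropy for $d=1$.

**(F4) Vector contraction** ([15]; see [13, Lemma 4.3]). If $\mathcal F$ is $\kappa$-regular, the classes $\{f(x)^\top f(x')\}$ and $\{f(x)^\top(f(x^+)-f(x^-))\}$ satisfy

$$\mathbb E\sup_h\sum_{j\in[m]}\xi_jh(z_j)\lesssim\kappa\sqrt m\qquad\text{for all }m\text{ and }z_1,\dots,z_m.\tag{A.1}$$

Put $\Lambda=\log(nk)\,(\log\log(nk))^2$. The next lemma is the covering argument of [13], with (F2) as the entropy estimate.

**Lemma A.1.** *Let $\mathcal H$ be a class with values in $[-2,2]$ that satisfies (A.1). Let $T$ be $1$-Lipschitz on $([-2,2]^k,\|\cdot\|_\infty)$, and let $\mathcal T=\{(z_1,\dots,z_k)\mapsto T(h(z_1),\dots,h(z_k)):h\in\mathcal H\}$. On any $2n$ tuples, the sup-norm entropy of $\mathcal T$ at scale $\epsilon\ge1/n$ is $O(\kappa^2\Lambda/\epsilon^2)$. Moreover,*

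$$\mathbb E\sup_{g\in\mathcal T}|P_ng-\mathbb Eg|\lesssim\kappa\log n\,\sqrt{\Lambda/n}.$$

*Proof.* If $v$ points are shattered with gap $t$, the left side of (A.1) on these points is at least $vt/2$. Hence $v\lesssim\kappa^2/t^2$. Apply (F2) to $\mathcal H/2$ on the at most $2nk$ points of the tuples, with $\delta=1/\log\log(nk)$. The factor $\log^\delta(4nk)$ is bounded, so $\mathcal H$ has entropy $O(\kappa^2\Lambda/\epsilon^2)$. A cover of $\mathcal H$ induces a cover of $\mathcal T$ at the same scale. The last claim follows from (F1) with $\alpha=1/n$, after subtracting $T(0)$. ∎

*Proof of the upper bound in Theorem 4.1.* Take $\tilde L(f)=P_ng_f$. For $y\in\mathbb B^k$, define

$$\Psi_y(u,s)=\ell\big(\{s-u^\top y_i\}_{i=1}^k\big)-\ell(0),\qquad\psi_f(x,x^+)=\big(f(x),f(x)^\top f(x^+)\big).$$

The function $\Phi_f-\ell(0)$ is an average of functions $\Psi_y$. Therefore

$$\sup_f|\tilde L(f)-L(f)|\le\sup_{f,y}\big|P_n(\Psi_y\circ\psi_f)-\mathbb E(\Psi_y\circ\psi_f)\big|.$$

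Each $\Psi_y$ is $\sqrt2$-Lipschitz on $\mathbb B\times[-1,1]$ and vanishes at the origin. It is convex if $\ell$ is convex. If $\ell\in\mathcal L_{\rm hard}$, then $\|\Psi_y-\Psi_{y'}\|_\infty$ is at most the Hausdorff distance between the convex hulls of $\{y_i\}$ and $\{y_i'\}$. In all three cases, (F3) shows that $\{\Psi_y\}$ has sup-norm entropy $O(\epsilon^{-\bar p})$, uniformly in $k$, where $\bar p=\max\{p,2\}$.

Repeating each point many times and applying the central limit theorem shows that Definition 3.2 also holds with Gaussian multipliers. By Sudakov's inequality, $\mathcal F$ has empirical $L_2$ entropy $O(\kappa^2/\epsilon^2)$ on the $2n$ observed points. Also,

$$|\psi_f-\psi_{f'}|\le2|f(x)-f'(x)|+|f(x^+)-f'(x^+)|.$$

So $\{\Psi_y\circ\psi_f\}$ has $L_2(P_n)$ entropy $O(\kappa^2\epsilon^{-\bar p})$. Now (F1) with $\alpha=n^{-1/\bar p}$ gives $O(\kappa n^{-1/p})$ if $p>2$, and $O(\kappa\log n/\sqrt n)$ otherwise. ∎

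*Proof of the upper bound in Theorem 4.3.* The second term comes from Theorem 4.1. The first is trivial if $\log k>n$, since a loss varies by at most $4$. Otherwise $\Lambda\lesssim\log k\,\log^3n$, and we apply Lemma A.1 with $T=\ell$ and $\tilde L=\hat L$. ∎

## B Proof of the Lower Bounds in Theorems 4.1 and 4.3

### B.1 Reduction to Designs

Merging two latent classes changes $P$ without changing $\mu$. To measure the effect, call a finitely supported distribution $\nu_j$ of pairs $(a,b)\in\mathcal X^2$ a *test*. Its *response* is

$$\Delta_j(f)=\mathbb E_{\nu_j}\big[g_f(a,b)+g_f(b,a)-g_f(a,a)-g_f(b,b)\big].$$

Given tests $\nu_1,\dots,\nu_N$, let $\bar\nu$ be the law obtained by drawing $j$ uniformly, then $(a,b)\sim\nu_j$, and then one of $a,b$ uniformly.

An *$(N,\epsilon)$-design* for $\ell$, with constant $K\ge2$, consists of $N$ tests, a marginal $\mu\ge\bar\nu/K$, numbers $c_j$, and a $1$-regular class $\{f_\theta:\theta\in\{\pm1\}^N\}$ such that

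$$\epsilon/K\le\theta_j\big(\Delta_j(f_\theta)-c_j\big)\le K\epsilon\qquad\text{for all }j,\theta.\tag{B.1}$$

The next lemma is a variant of Assouad's method [4].

**Lemma B.1.** *If $\ell$ has an $(N,\epsilon)$-design and $N\ge32K^4\log n$, then*

$$\mathcal E_{n,k}(\ell)\ge\frac{\epsilon}{128K^4}\min\Big\{1,\sqrt{\frac Nn}\Big\}-\frac4n.$$

*Proof.* Let $\eta=\min\{1,\sqrt{N/n}\}/(8K^2)$. For $\sigma\in\{\pm1\}^N$, define $P_\sigma$ by drawing the latent class as follows.

- With probability $1-1/K$, it is a point mass at a point drawn from the normalization of $\mu-\bar\nu/K$.
- Otherwise, draw $j$ uniformly and $(a,b)\sim\nu_j$. With probability $(1-\eta\sigma_j)/2$, the class is uniform on $\{a,b\}$. With the remaining probability, it is a point mass at a uniformly chosen one of $a,b$.

Every $P_\sigma$ lies in $\mathcal P(\mu)$. Its error is

$$L_\sigma(f)=L_0(f)-\frac\eta{8KN}\sum_j\sigma_j\Delta_j(f),\tag{B.2}$$

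where $L_0$ is the error for $\eta=0$. Since $L_0$ varies by at most $4$, there is a set $\Theta$ of at least $2^N/n$ vectors on which $L_0(f_\theta)$ varies by at most $4/n$. We take $\mathcal F=\{f_\theta:\theta\in\Theta\}$ and draw $\sigma$ uniformly. Write $\bar\Delta_j=\Delta_j-c_j$.

Flipping $\sigma_j$ changes a coin that is used with probability at most $1/N$ per pair. The Kullback–Leibler divergence between the two coins is at most $4\eta^2$. By data processing and Pinsker's inequality, the two sample laws are within total variation $\eta\sqrt{2n/N}\le1/(4K^2)$. As $|\bar\Delta_j|\le K\epsilon$, every learner satisfies

$$\mathbb E\,\sigma_j\bar\Delta_j(\hat f)\le\epsilon/(4K).$$

Let $\theta(\sigma)$ be a nearest point of $\Theta$ to $\sigma$, at Hamming distance $H$. McDiarmid's inequality gives $1/n\le\Pr(H=0)\le\exp(-2(\mathbb EH)^2/N)$. Hence $\mathbb EH\le N/(8K^2)$, and (B.1) gives

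$$\mathbb E\sum_j\sigma_j\bar\Delta_j(f_{\theta(\sigma)})\ge\frac{N\epsilon}K-2K\epsilon\,\mathbb EH\ge\frac{3N\epsilon}{4K}.$$

Substituting both estimates into (B.2) yields $\mathbb E[L_\sigma(\hat f)-L_\sigma(f_{\theta(\sigma)})]\ge\eta\epsilon/(16K^2)-4/n$. ∎

In each construction we show that, uniformly in $j$ and $\theta$ as $\epsilon\to0$,

$$\Delta_j(f_\theta)=c_j'+t_j\mathbf 1[\theta_j=1]+o(\epsilon),\qquad t_j\asymp\epsilon,\tag{B.3}$$

where $c_j'$ and $t_j$ do not depend on $\theta$. This implies (B.1) with $c_j=c_j'+t_j/2$ and $K\asymp1$.

### B.2 A Class of Linear Features

Split $[N]$ into $M\le\epsilon^{-2}$ *blocks* of size at most $q$. The input space is finite and has two kinds of points.

- A *plain point* is a vector $y$, with $f_\theta(y)=y$.
- A *switch* is a triple $(y,I,\pi)$, where $I$ is a block and $\pi\in\{\pm1\}^I$. We set $f_\theta(y,I,\pi)=y+\epsilon\mathbf 1[\theta_I=\pi]\,e_1$.

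We always have $|y|\le3/4$ and $\epsilon$ small, so the features lie in $\mathbb B$.

Represent a plain point by $(y,0)$ and a switch by $(y,e_{I,\pi})$, where the $e_{I,\pi}$ are orthonormal. Then $f_\theta$ is linear, with matrix $[\mathrm{Id},\ \epsilon e_1w_\theta^\top]$ and $w_\theta=\sum_Ie_{I,\theta_I}$. Since $\epsilon|w_\theta|\le1$, the Frobenius norm is at most $\sqrt{d+1}$. In Definition 3.2, the identity part does not depend on $\theta$ and has mean zero. The other part contributes at most $\sqrt m$ by Cauchy–Schwarz. So the class is $1$-regular.

The *switches of bit $j$ at $y$* are the points $(y,I,\pi)$ with $j\in I$ and $\pi_j=1$. If $\theta_j=1$, exactly one of them is moved to $y+\epsilon e_1$. Otherwise none is moved.

Let $\mathcal C=\{z:|z|=1,\ z_1\ge3/4\}$, and let $\mathcal Z$ be a maximal $2\sqrt\epsilon$-separated subset of $\mathcal C$. Then

$$|\mathcal Z|\asymp\epsilon^{-(d-1)/2},\qquad0<z^\top z'\le1-2\epsilon\quad\text{for distinct }z,z'\in\mathcal Z.\tag{B.4}$$

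Call a sample of $k$ negatives *$\lambda$-typical* if the frequency of each atom of $\mu$ is within $\lambda/2$ of its mass. Suppose that $\mu$ has at most $1/\lambda$ atoms, $\lambda\le\epsilon$ and $k\ge\lambda^{-3}$. By Hoeffding's inequality, the sample is atypical with probability at most $(2/\lambda)e^{-1/(2\lambda)}=o(\epsilon)$. It then suffices to check (B.3) on typical samples.

### B.3 Three Designs

**Lemma B.2.** *Let $\mathcal L$ be one of the three families, with $p>2$. For small $\epsilon$ and every $k\ge k_0(\epsilon)$, some $\ell\in\mathcal L$ has an $(N,\epsilon)$-design with $N\asymp\epsilon^{-p}$ and $K\asymp1$. For $\mathcal L_{\rm hard}$, one can take $\ell=\ell_{\rm sq}$. In the two cases of Theorem 4.3, $\log k_0(\epsilon)\lesssim\epsilon^{2-p}$.*

*Proof for the squared hinge loss.* Index the bits by $z\in\mathcal Z$. Use blocks of size at most $q=\lceil N/\lfloor\epsilon^{-2}\rfloor\rceil\asymp\epsilon^{2-p}$. The test for $z$ is the single pair of plain points $(a,b)=(z/2,0)$. Place the switches of bit $z$ at $z/2$. Let $\mu$ be the equal mixture of $\bar\nu$ and the uniform law on switches.

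All atoms have mass at least $\lambda=1/(4N2^q)$, and we take $k_0=\lambda^{-3}$. Every atom occurs in a typical sample. By (B.4), $z^\top(z'/2+\epsilon e_1)\le1/2$ for $z'\ne z$. Therefore

$$H:=\max_ia^\top f_\theta(x_i^-)=\tfrac14+\tfrac12\epsilon z_1\mathbf 1[\theta_z=1].$$

The two terms of the response with anchor $b=0$ cancel. The other two give

$$\tfrac16\big[(1+H)^2-(\tfrac34+H)^2\big]=\tfrac7{96}+\tfrac H{12}.$$

This proves (B.3). ∎

*Proof for Lipschitz losses.* We build a loss that reads the test from central order statistics of $v$, and the pattern $\theta_I$ from extreme ones. Write $v_{(1)}\le\dots\le v_{(k)}$. Each $v_{(r)}$ is $1$-Lipschitz.

*Tests.* Fix a closed spherical cap $\Omega$ of positive radius on which $\omega_1>\dots>\omega_d>0$. Let $h=C\epsilon^{\min\{1/2,\,2/(d-1)\}}$. Choose $M\asymp h^{1-d}$ points $z_I$, one per block, that are $h$-separated and whose $h/4$-neighborhoods in the sphere lie in $\Omega$. For a large constant $C$, we have $M\le\epsilon^{-2}$ and $h^2\ge8\epsilon$.

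For each $I$, choose $q\asymp h^{d-1}\epsilon^{-(d+1)}$ points $(u,\beta)$ that are $\epsilon$-separated and satisfy

$$\tfrac18\le|u|\le\tfrac15,\qquad\big|u/|u|-z_I\big|\le h/4,\qquad\tfrac18\le\beta\le\tfrac14.$$

These index the bits of block $I$, so $N=Mq\asymp\epsilon^{-(d+1)}$. Points in different blocks are also $\epsilon$-separated. The test for $j=(u,\beta)$ is the pair of plain points $(a,b)=(u,-\beta e_1)$. With $s=a^\top b=-\beta u_1$, put

$$F_j=(s-u_1/4,\ \dots,\ s-u_d/4,\ s).$$

Since $u_1\ge1/(8\sqrt d)$, the pair $(u,\beta)$ is a Lipschitz function of $F_j$. Thus the $F_j$ are $c\epsilon$-separated in $\|\cdot\|_\infty$, for a constant $0<c\le1/(8\sqrt d)$.

*Marginal.* Let $w=1/(20(d+1))$. The measure $\mu$ is the sum of three parts.

1. The measure $w\bar\nu$.
2. Mass $(1-2w)/(d+1)$ at each of the plain *frame points* $0,e_1/4,\dots,e_d/4$.
3. For each block $I$, mass $2^{q+2}\lambda$ at the plain point $z_I/2$, and mass $2i(\pi)\lambda$ at each switch $(z_I/2,I,\pi)$. Here $i(\pi)\in[2^q]$ numbers the patterns of the block, and $\lambda$ makes the total of this part $w$.

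There are at most $1/\lambda$ atoms, $\lambda\le\epsilon$, and $\log(1/\lambda)\lesssim q$. Take $k_0=\lambda^{-3}$. For $d\ge5$ we have $q\asymp\epsilon^{2-p}$, as required.

*Loss.* Let $F(v)\in\mathbb R^{d+1}$ list the order statistics of ranks $\lceil(t-\frac12)k/(d+1)\rceil$ for $t\in[d+1]$. Let $r_i=\lceil(2i-1)k\lambda\rceil$ and $G_i(v)=v_{(r_{i+1})}-v_{(r_i)}$. Define

$$\ell(v)=\tfrac12\max_{j,\pi}\ \min\Big\{\big(c\epsilon-\|F(v)-F_j\|_\infty\big)_+,\ G_{i(\pi)}(v)\Big\},$$

where $\pi$ ranges over the patterns of the block of $j$ with $\pi_j=1$. This loss is nonnegative and $1$-Lipschitz.

*Responses.* Fix a typical sample. Each frame point has frequency at least $(1-3w)/(d+1)$. For any anchor and positive, consider the $t$-th smallest of the $d+1$ values that the frame points give to $v$. At least $(t-0.15)k/(d+1)$ entries are at most this value, and at most $(t-0.85)k/(d+1)$ entries are strictly smaller. So $F(v)$ is the sorted list of frame values.

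For the pairs $(a,a)$, $(b,b)$ and $(b,a)$, the last coordinate of $F(v)$ is at least $|u|^2$, $\beta^2$ and $\beta(1/4-u_1)$, respectively. These are positive, while the last coordinate of every $F_j$ is at most $-1/(64\sqrt d)$. The loss therefore vanishes on these three pairs.

For the pair $(a,b)$ of a test $j\in I$, we have $F(v)=F_j$, so only this $j$ contributes to the maximum. Put $\omega=u/|u|$. For $I'\ne I$,

$$\omega^\top(z_{I'}/2+\epsilon e_1)\le\tfrac12\big(1-\tfrac{9h^2}{32}\big)+\epsilon\le\tfrac12\big(1-\tfrac{h^2}{32}\big)\le\omega^\top z_I/2.$$

Frame points and test points have norm at most $1/4$. Hence the smallest entries of $v$ come from the moved switch $(z_I/2,I,\theta_I)$, and their number lies in $[r_i,r_{i+1})$ for $i=i(\theta_I)$. The next value is larger by $\epsilon u_1$. It occurs at least $r_{2^q+1}$ times, because of the plain point $z_I/2$.

It follows that $G_{i(\pi)}(v)=\epsilon u_1\mathbf 1[\pi=\theta_I]$. Thus $\ell(v)=\frac12c\epsilon\mathbf 1[\theta_j=1]$, which proves (B.3). ∎

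*Proof for convex losses.* We place switches on nested layers, and let averages of extreme entries read one layer each.

*Tests.* Let $J=\lfloor\epsilon^{-1/2}/32\rfloor$. For $r\in[J^2]$, put

$$\rho_r=\frac34-\frac r{4J^2},\qquad\alpha_r=\frac34+\frac{r\bmod J}{4J},\qquad\tau_r=\alpha_r^2\Big(\frac{\rho_r^2}4+\frac1{16}\Big).$$

Then $\rho_r\ge1/2$ and $\rho_{r+1}+\epsilon\le\rho_r$. Distinct indices either have different residues modulo $J$ or differ by at least $J$. Consequently,

$$Q_{rr'}:=\tfrac14(\alpha_r\rho_r-\alpha_{r'}\rho_{r'})^2+\tfrac1{16}(\alpha_r-\alpha_{r'})^2\ge\frac1{256J^2}\ge4\epsilon\qquad(r\ne r').$$

Index the bits by $(r,z)\in[J^2]\times\mathcal Z$, all in one block. Then $N\asymp\epsilon^{-(d+1)/2}$. The test for $(r,z)$ is the pair of plain points $a=\alpha_r\rho_rz/2$ and $b=-z/(4\rho_r)$. Both have norm at most $1/2$.

*Marginal and loss.* Place the switches of bit $(r,z)$ at $\rho_rz$, each with mass $\lambda_r>0$. Choose the $\lambda_r$ so that the layers before $r$ have total mass at most $\epsilon^2\lambda_r$, and all switches together have mass at most $1/(4N)$. Distribute the remaining mass according to $\bar\nu$.

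Let $S_r(v)$ be the mean of the $\lceil k\lambda_r/2\rceil$ largest entries of $-v$, and define

$$\ell(v)=\max\Big\{0,\ \max_r\big(\alpha_rS_r(v)-\tau_r\big)\Big\}.$$

This loss is convex and $1$-Lipschitz. For $k\ge k_0(\epsilon)$, with probability $1-o(\epsilon)$, every atom has frequency within a factor $2$ of its mass. We work on this event.

*Responses.* Take the anchor $a$ of the test $(r,z)$, and let $s$ be its inner product with the positive. Consider the plain points and the layers $r',r'+1,\dots$. By (B.4), the largest value of $z^\top f_\theta$ among them is $\rho_{r'}+\epsilon z_1\mathbf 1[\theta_{r',z}=1]$. At least $k\lambda_{r'}/2$ negatives attain it, and at most $2\epsilon^2k\lambda_{r'}$ negatives belong to earlier layers. Hence

$$S_{r'}(v)=|a|\big(\rho_{r'}+\epsilon z_1\mathbf 1[\theta_{r',z}=1]\big)-s+O(\epsilon^2).$$

For the pair $(a,b)$ we have $s=-\alpha_r/8$, and so

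$$\alpha_{r'}S_{r'}(v)-\tau_{r'}=\tau_r-Q_{rr'}+\alpha_{r'}|a|\epsilon z_1\mathbf 1[\theta_{r',z}=1]+O(\epsilon^2).$$

The maximum is attained at $r'=r$. The loss is therefore $\tau_r+\alpha_r|a|\epsilon z_1\mathbf 1[\theta_{r,z}=1]+O(\epsilon^2)$.

For the pair $(a,a)$ we have $s=|a|^2$, so $S_{r'}(v)\le\rho_{r'}^2/4+O(\epsilon)$. Since $(1-\alpha_{r'})\rho_{r'}^2\le9/64$ and $\alpha_{r'}/4\ge12/64$, every $\alpha_{r'}S_{r'}(v)-\tau_{r'}$ is negative. The loss is zero.

For the anchor $b$, every switch has $b^\top f_\theta<0$. The plain point $b$ has $b^\top b>0$ and occurs at least $k\lambda_{r'}/2$ times for every $r'$. So no switch enters any $S_{r'}$, and the losses on $(b,a)$ and $(b,b)$ do not depend on $\theta$. This proves (B.3). ∎

*Proof of the lower bounds.* For Theorem 4.1, apply Lemmas B.1 and B.2 with $\epsilon=n^{-1/p}$, so that $N\asymp n$.

For Theorem 4.3, take $\epsilon=\max\{n^{-1/p},(C/\log k)^{1/(p-2)}\}$, with $C$ large enough that $k\ge k_0(\epsilon)$. Then $N\asymp\min\{n,(\log k)^{p/(p-2)}\}$. Since $\log n\le A\log k$, we have $N/\log n\to\infty$, and Lemma B.1 applies. Its main term has order

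$$\sqrt{\epsilon^{2-p}/n}\asymp\min\big\{n^{-1/p},\sqrt{\log k/n}\big\},$$

which dominates $4/n$. ∎

## C Proof of Theorem 4.5

### C.1 Proof of Part (a)

The idea is to surround each switch location with so many anchors that a given anchor is often absent from the negatives. Put

$$\delta=\min\{\zeta/d,\,1/30\},\qquad t=k^\delta,\qquad h=(t/k)^{1/(d-1)},\qquad\epsilon=(h/t)^2=k^{-\frac{2(1+(d-2)\delta)}{d-1}}.$$

The assumption $k\le k_*^{1-\zeta}$ gives $\gamma\le k^{-2(1+\zeta)/(d-1)}$, so $\gamma\log(k+1)=o(\epsilon)$. Both losses are within $\gamma\log(k+1)$ of $\ell_0(v)=(-\min_iv_i)_+$. It thus suffices to verify (B.3) for $\ell_0$.

Use $\lfloor\epsilon^{-2}\rfloor$ blocks of size $q=\lfloor\frac12\log_2t\rfloor$. Since $d\ge6$, the number of bits satisfies $N\le qk^{4/5+4\delta}=o(k/t)$. We can therefore choose $V\asymp h^{1-d}=k/t$ centers in $\mathcal C$ that are $4h$-separated, with $V$ a multiple of $N$. Assign $V/N$ centers to each bit.

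Around each center $z$, choose $m\asymp t$ unit vectors $\omega$ with $|\omega-z|=h$ that are $2\sqrt\epsilon$-separated. They fit on a circle, since $h=t\sqrt\epsilon$. The test $\nu_j$ is uniform on the pairs of plain points $(\omega/2,0)$ whose center is assigned to $j$. For each such center $z$, place the switches of bit $j$ at $\rho z$, where

$$\rho=\frac{1/2-\epsilon}{1-h^2/2}.$$

Let $\mu$ be the equal mixture of $\bar\nu$ and the uniform law on switches.

Each switch has mass at least $1/(2V2^q)\gtrsim\sqrt t/k$. So all switches occur among the negatives, except with probability at most $ke^{-c\sqrt t}=o(\epsilon)$. Each anchor $a=\omega/2$ has mass $1/(4Vm)\asymp1/k$. It is therefore absent with a probability $p_0\asymp1$, which is the same for all anchors.

Fix $\omega$, with center $z$ assigned to bit $j$. For all $\omega'\ne\omega$ and $z'\ne z$,

$$\omega^\top(\rho z)=\tfrac12-\epsilon,\qquad\omega^\top\omega'/2\le\tfrac12-\epsilon,\qquad\omega^\top(\rho z'+\epsilon e_1)\le\tfrac12-4\rho h^2\le\tfrac12-\epsilon.$$

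The last estimate uses $|\omega-z'|\ge3h$. Suppose all switches occur, and let $H=\max_ia^\top f_\theta(x_i^-)$. If $a$ occurs, then $H=1/4$. Otherwise,

$$H=\tfrac14-\tfrac\epsilon2+\tfrac\epsilon2\,\omega_1\mathbf 1[\theta_j=1].$$

In both cases $0<H\le1/4$. So $\ell_0$ equals $H$ on the pair $(a,0)$ and vanishes on $(a,a)$, $(0,a)$ and $(0,0)$. This gives (B.3) with $t_j=\frac12\epsilon p_0\,\mathbb E_{\nu_j}\omega_1\asymp\epsilon$.

Finally, $N\le k\le n$, and $N$ is at least a fixed power of $k$, so $N/\log n\to\infty$. Lemma B.1 gives a lower bound of order $\epsilon\sqrt{N/n}\asymp\sqrt{\log k/n}$. ∎

### C.2 Proof of Part (b)

The next lemma combines Dudley's projection onto a sphere [7] with Efron's exchangeability argument [8].

**Lemma C.1.** *For every $f:\mathcal X\to\mathbb B$, $m\in[k]$ and $t>0$,*

$$\Pr\Big(\min_{i\le m}(v_f)_i>t\Big)\lesssim\frac{t^{-(d-1)/2}}{m+1}.$$

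*Proof.* We may assume $t<2$. The points $y_0=f(x^+)$ and $y_i=f(x_i^-)$, $i\in[m]$, are i.i.d. Call an index $i$ *exposed* if some $u_i\in\mathbb B$ satisfies $u_i^\top(y_i-y_l)>t$ for all $l\ne i$. The event in the lemma implies that $0$ is exposed.

For each exposed $i$, choose $\lambda_i\ge1$ such that $w_i=y_i+\lambda_iu_i$ has norm $2$. For distinct exposed $i$ and $l$,

$$|w_i-w_l|^2\ge4(y_i-y_l)^\top(\lambda_iu_i-\lambda_lu_l)>8t.$$

The $w_i$ lie on a sphere of radius $2$, so there are $O(t^{-(d-1)/2})$ exposed indices. Each of the $m+1$ indices is exposed with the same probability, and the claim follows. ∎

*Step 1: decomposition.* For the hinge loss, let $T(v)=\min_iv_i$ and $Z=1$. For the logistic loss, let $T(v)=-\gamma\log\sum_ie^{-v_i/\gamma}$, and let $Z$ have the standard logistic distribution. In both cases $T$ is $1$-Lipschitz, $T(v)\le\min_iv_i$, and $T(v+s\mathbf 1)=T(v)+s$. Moreover,

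$$\ell(v)=\text{const}-T(v)+\mathbb E_Z\big(T(v)-\gamma Z\big)_+.$$

Write $T_f=T(v_f)$ and $R_z(f)=\mathbb E(T_f-\gamma z)_+$. Then

$$L(f)=\text{const}-\mathbb E f(x)^\top f(x^+)-\mathbb E\,T\big(\{-f(x)^\top f(x_i^-)\}_{i=1}^k\big)+\mathbb E_ZR_Z(f).\tag{C.1}$$

By (F4) and symmetrization, an empirical mean estimates the first expectation uniformly in $f$ with error $O(\kappa/\sqrt n)$. The second expectation depends only on $\mu$, so it is known. It remains to estimate $R_z$.

*Step 2: tails.* For $y\ge1/2$, Lemma C.1 gives $\Pr(T_f>\gamma y)\lesssim y^{-(d-1)/2}k_*/k$.

For the logistic loss we also need $y<1/2$. If $T_f>\gamma y$, then fewer than $e^{1-y}$ entries of $v_f$ are at most $\gamma$. Form $J=\lceil2e^{1-y}\rceil$ disjoint groups of $\lfloor k/J\rfloor$ negatives. On this event, at least half of the groups have all entries above $\gamma$. Markov's inequality and Lemma C.1 give

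$$\Pr(T_f>\gamma y)\lesssim Jk_*/k\lesssim e^{-y}k_*/k.$$

This bound is trivial if $J>k$.

Put $\beta_z=C_0(1+e^{-z})k_*/k$ for a large constant $C_0$. The tails above are integrable at $+\infty$ because $(d-1)/2>1$. For all $f$ and all $z$ in the support of $Z$, we obtain

$$\Pr\big(T_f>\gamma(z-\tfrac12)\big)\le\beta_z,\qquad R_z(f)\le\gamma\beta_z.\tag{C.2}$$

*Step 3: estimating $R_z$.* Attach $k$ fresh negatives to each observed pair. We claim that $R_z$ can be estimated uniformly in $f$ with expected error

$$O\big(\kappa\Lambda\log n\,\sqrt{\beta_z/n}\big).\tag{C.3}$$

If $\beta_z\ge1$, use the empirical mean and Lemma A.1. If $\beta_z<1$ and $\gamma^2\beta_zn\le\kappa^2$, use the estimate $0$. By (C.2), its error is at most $\gamma\beta_z\le\kappa\sqrt{\beta_z/n}$.

In the remaining case we use the empirical mean. Here $\gamma>n^{-1/2}$, so $\gamma/4\ge1/n$. Let $\hat\beta=\sup_fP_n\mathbf 1[T_f>\gamma z]$, and let $P_n'$ refer to an independent copy of the sample. By (C.2) and Jensen's inequality,

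$$\mathbb E\hat\beta\le2\beta_z+\mathbb E\sup_f\Big(P_n\mathbf 1[T_f>\gamma z]-2P_n'\mathbf 1\big[T_f>\gamma(z-\tfrac12)\big]\Big).$$

Take a $\gamma/4$-cover of $\{T_f\}$ on the $2n$ tuples, of size $\mathcal N$, and threshold its members at $\gamma(z-1/4)$. The supremum is at most a maximum of $\mathcal N$ expressions $\frac1n\sum_j(b_j-2b_j')$ with $b_j,b_j'\in\{0,1\}$.

Now swap the $j$-th tuples of the two samples at random, independently over $j$. Under the swap, $\mathbb E\,e^{(b_j-2b_j')/4}\le1$, because $e^{1/4}+e^{-1/2}<2$. The expected maximum is thus at most $4\log\mathcal N/n$. By Lemma A.1,

$$\mathbb E\hat\beta\lesssim\beta_z+\frac{\kappa^2\Lambda}{\gamma^2n}\lesssim\Lambda\beta_z.$$

Since $\beta_z<1$, (C.2) shows that $T\le\gamma z$ somewhere. As $T$ varies by at most $4$, the functions $(T_f-\gamma z)_+$ are bounded by $4$. Each is nonzero on at most $\hat\beta n$ sample points. So their $L_2(P_n)$ norms are at most $4\sqrt{\hat\beta}$, and their $L_2(P_n)$ distances are at most $\sqrt{2\hat\beta}$ times their sup-norm distances on the sample. By (F1) and Lemma A.1, the expected uniform error is $O\big(\kappa\log n\sqrt{\Lambda\,\mathbb E\hat\beta/n}\big)$. This proves (C.3).

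*Step 4: conclusion.* Average the estimators over $Z$. We have $\mathbb E\sqrt{1+e^{-Z}}\le2$ and $\Lambda\log n\lesssim\log^3(nk)$. The last term of (C.1) is therefore estimated with error $O\big(\kappa\log^3(nk)\sqrt{k_*/(nk)}\big)$. Together with Step 1, this proves part (b). ∎

## D Proof of Proposition 4.7

*Part (a).* Apart from drawing $nk$ negatives, our estimators use $\mu$ only to evaluate the profiles $\Phi_f(u,s)$ and the second expectation in (C.1). Replace these by averages over $n'=\lceil n\log^4(nk)\rceil$ independent tuples of at most $k+1$ draws from $\mu$.

The class $\{-f(x)^\top f(x')\}$ satisfies (A.1) by (F4). So does the class $\{x\mapsto s-u^\top f(x)\}$ indexed by $(f,u,s)$, since its Rademacher sum is at most

$$\sqrt m+\sum_{t\in[d]}\mathbb E\sup_f\Big|\sum_j\xi_jf_t(x_j)\Big|\le(1+3d\kappa)\sqrt m.$$

By Lemma A.1 with $n'$ in place of $n$, the additional uniform error is $O(\kappa\log^2(nk)/\sqrt{n'})=O(\kappa/\sqrt n)$.

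*Part (b).* Let $\mathcal X=\{0,\dots,k\}$. For $\theta\in\mathcal X$, let $f_\theta(x)=\frac12(1+\mathbf 1[x=\theta])e_1$. This class is $1$-regular, by the argument of Section B.2. Let the latent classes be point masses, and let $\mu_\theta$ be uniform on $\mathcal X\setminus\{\theta\}$.

Under $\mu_\theta$ we have $L(f_\theta)=\gamma$. Any $\theta'\ne\theta$ occurs among $k$ negatives with probability at least $1-1/e$. Therefore

$$L(f_{\theta'})\ge\Big(1-\frac1k\Big)\Big(\gamma+\frac{1-1/e}4\Big).$$

Draw $\theta$ uniformly. The data amount to $n(k+1)$ independent draws from $\mu_\theta$, and the posterior of $\theta$ is uniform on the unseen points. For fixed $n$, the number of unseen points tends to infinity in probability as $k\to\infty$. Every learner thus misses $\theta$ with probability $1-o(1)$. Its expected excess error is at least $(1-1/e)/4-o(1)$, which exceeds $1/8$ for sufficiently large $k$. ∎
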